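# A Square-Root Barrier for Distributed Proximal-Gradient Methods with Moving Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a fixed average of convex functions by a network of agents whose data may move between agents during the computation. The proximal-gradient method of Chen and Ozdaglar is unaffected by such movement, but it requires a nondifferentiable component that is common to all agents. We determine the optimal rate when these components are distinct, $G$-Lipschitz, and change by a $\rho G$-Lipschitz function per step while keeping the same average. For fixed network size and delay, and in sufficiently high dimension, the optimal worst-case error after $t$ communication steps is of order $1/t+\sqrt{\min\{\rho,1\}/t}$. Any positive drift therefore reduces the known rate $1/t$ to the subgradient rate $1/\sqrt t$. The lower bound holds for two or more agents. It covers all randomized methods that access their current data through value, subgradient and proximal oracles, with arbitrary messages and any prescribed number of calls per step. A primal-dual proximal-gradient method matches it up to an absolute constant when agents can relay messages.

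## I. Introduction

Consider $m$ agents that cooperate over a time-varying network to solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1m\sum_{i=1}^m f_i^{(\tau)}(x).\tag{1}$$

Here $f_i^{(\tau)}$ is the loss on the data that agent $i$ holds at step $\tau$. The data set is fixed, so $f$ does not depend on $\tau$, but its division among the agents may change. This happens when a cluster rebalances its storage, or when mobile users pass from one edge server to another [8].

With fixed data, distributed subgradient methods converge at rate $1/\sqrt t$, where $t$ counts communication steps [2], [3]. Chen and Ozdaglar [1] treated local objectives $g_i+h_0$, with $g_i$ smooth and $h_0$ nondifferentiable but common to all agents. They obtained the rate $1/t$, and $1/t^2$ up to logarithms when the mixing rate of the network is known. Their proof never compares an agent's gradients at two different iterations, so it remains valid however the data move. They asked for an extension to distinct nondifferentiable components $h_i$, and for lower bounds.

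For fixed data, these questions are now well understood. With distinct Lipschitz $h_i$, the rate $1/t$ is attainable on fixed networks [4], [5] and on time-varying networks [6], and there are matching lower bounds [5]–[7]. These methods accumulate a dual variable for each local function, and their analysis needs that function to stay in place.

In this paper we show that this dependence is unavoidable: *in the oracle model, the full guarantee of [1] cannot be extended to distinct $h_i$.* Suppose that:

- the smooth components have $L$-Lipschitz gradients;
- the $h_i$ are $G$-Lipschitz and change by a $\rho G$-Lipschitz function per step;
- some minimizer has norm at most $R$.

Let $\overline B=(m-1)B$ be the time needed to cross the network in the model of [1]. For $t\ge\overline B$, put

$$n=\lfloor t/\overline B\rfloor,\qquad r=\min\{1,\rho\overline B\}.\tag{2}$$

We prove that the dimension-free minimax error of oracle-based methods is, up to absolute constants,

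$$\frac{LR^2}{n^2}+\frac{GR}{n}+GR\sqrt{\frac rn}.\tag{3}$$

The first two terms are the familiar rates for fixed data. To our knowledge the third is new. For every $\rho>0$ it eventually dominates, even with two agents that communicate at every step.

This term does not come from noise or from a moving minimizer, since the oracles are exact and $f$ is fixed. Nor does it follow from lower bounds for parallel optimization [9], since an agent may make a long adaptive sequence of proximal calls in each step. The proof builds the loss of each data point from the route that the point will travel. At any given step, the points held by an agent all hide the same piece of information. Over longer periods the routes decorrelate, and a martingale inequality gives the local objectives a much smaller Lipschitz constant than a fixed division permits.

Several other ingredients come from earlier work. Splitting a chain of differences between two parties is due to Arjevani and Shamir [7], and placing them at the ends of a path follows [5]. Our losses are related to Nemirovski's maximum function [9]. We use random rotations against proximal oracles as in [10], and norm-dependent offsets as in [11]. The matching method adapts the primal-dual schemes of [12], [13], and its analysis uses a moving comparator as in online learning [14]. Recent lower bounds for time-varying networks [15] keep the local functions fixed, while work on streaming data [16] lets the global objective change.

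Section II collects standard facts. Section III gives the model and the lower bound, Section IV gives the matching method, and Section V concludes.

**Notations and Definitions:**

- Subscript $i$ refers to an agent, and a superscript in parentheses to a step or an iteration.
- A bar over a local vector denotes its average over the agents.
- The norm $\|\cdot\|$ is Euclidean. For $p=(p_1,\dots,p_m)$ and $p'=(p_1',\dots,p_m')$, we write $\langle p,p'\rangle_m=\frac1m\sum_i\langle p_i,p_i'\rangle$, with norm $\|\cdot\|_m$. Thus $\|\bar p\|\le\|p\|_m$.
- A function is *$L$-smooth* if its gradient is $L$-Lipschitz.

## II. Preliminaries

### A. The Proximal Operator

For a closed proper convex function $\varphi$ and $\alpha>0$, let

$$\operatorname{prox}_\varphi^\alpha\{x\}=\arg\min_z\Big\{\varphi(z)+\tfrac1{2\alpha}\|z-x\|^2\Big\}.$$

**Proposition 1** (Proximal facts).

(a) $y=\operatorname{prox}_\varphi^\alpha\{x\}$ if and only if $(x-y)/\alpha\in\partial\varphi(y)$.

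(b) The map $\operatorname{prox}_\varphi^\alpha$ is nonexpansive.

(c) If finite convex functions $\varphi$ and $\tilde\varphi$ agree near $y=\operatorname{prox}_{\tilde\varphi}^\alpha\{x\}$, then $y=\operatorname{prox}_\varphi^\alpha\{x\}$.

Parts (a) and (b) are classical [17]. Part (c) follows from (a), because subdifferentials of convex functions are determined locally.

### B. Two Probabilistic Inequalities

**Proposition 2** (Doob's inequality [18] and the spherical cap bound [19]).

(a) If $Y_1,\dots,Y_J$ are independent, centered and square-integrable, then

$$\mathbb E\max_k\Big|\sum_{b\le k}Y_b\Big|\le2\Big(\sum_b\mathbb EY_b^2\Big)^{1/2}.$$

(b) If $v$ is uniform on the unit sphere of $\mathbb R^k$ and $e$ is a unit vector, then $\mathbb P(|\langle v,e\rangle|\ge\epsilon)\le2\exp(-k\epsilon^2/2)$.

## III. Model and Lower Bound

The local objectives in (1) are $f_i^{(\tau)}=g_i^{(\tau)}+h_i^{(\tau)}+h_0$. Fix $L,\rho\ge0$ and $G,R>0$.

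**Assumption 1** (Objectives). For all $i$ and $\tau$:

(a) $g_i^{(\tau)}:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth.

(b) $h_i^{(\tau)}:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz.

(c) The averages $g=\frac1m\sum_ig_i^{(\tau)}$ and $h=\frac1m\sum_ih_i^{(\tau)}$ do not depend on $\tau$.

(d) (Drift) $h_i^{(\tau+1)}-h_i^{(\tau)}$ is $\rho G$-Lipschitz.

(e) $h_0$ is closed, proper, convex and known to all agents, and $f=g+h+h_0$ has a minimizer $x^*$ with $\|x^*\|\le R$.

Fixed data satisfy (d) with $\rho=0$, and (d) is no restriction when $\rho\ge2$. The smooth components may move arbitrarily fast. The network model is that of [1], [2].

**Assumption 2** (Network). The weight matrices $A(\tau)=[a_{ij}(\tau)]$ are doubly stochastic. Their diagonal entries and their nonzero entries are at least some $\eta\in(0,1)$. Agent $i$ hears agent $j$ at step $\tau$ exactly when $a_{ij}(\tau)>0$. The links that are active infinitely often form a strongly connected graph, and each of them is active at least once in any $B$ consecutive steps.

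A *method* operates as follows. In step $\tau$, each agent $i$ first makes at most $Q$ adaptive oracle calls, where $Q\ge2$ is any prescribed integer. A call specifies $\varphi\in\{g_i^{(\tau)},h_i^{(\tau)}\}$, a point $x\in\mathbb R^d$ and $\alpha>0$. It returns $\varphi(x)$, a subgradient of $\varphi$ at $x$, and $\operatorname{prox}_\varphi^\alpha\{x\}$. The agents then send arbitrary messages over the active links.

The agents may use any measurable rules, unlimited memory and shared randomness. They may know $t$, the parameters and the network. An agent keeps all past oracle answers, but it cannot query data that it no longer holds. In the lower bound, the output $\hat x$ may depend on everything seen by all agents in $t$ steps.

### A. Construction of the Hard Instance

Let $m\ge2$ and $t\ge\overline B$, and let $n,r$ be as in (2).

*The network.* The agents form a path. At steps divisible by $B$, every edge has weight $1/3$ in both directions, and the remaining weight is on the diagonal. At all other steps $A(\tau)=I$.

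The first $m_0=\lceil m/3\rceil$ agents form the *left side*, and the last $m_0$ form the *right side*. The distance between the sides is $m-2m_0+1$. Put

$$D=(m-2m_0+1)B\ge\overline B/3.$$

Divide time into *stages* of $D$ steps. Each stage has $m-2m_0+1$ active exchanges, and the last one follows all oracle calls of that stage. Hence an answer received on one side cannot affect a call made on the other side in the same stage. Since $t<2n\overline B\le6nD$, the method stops within $S=6n$ stages. Put $N=2S=12n$.

*The routes.* Suppose first that $rn\ge1$. Group the stages into *epochs* of $K=\lceil3/r\rceil$ stages, and let $J=\lceil S/K\rceil$. A data point is a tuple

$$\omega=(\sigma_0,\dots,\sigma_J,\phi_1,\dots,\phi_J),$$

where each $\sigma_b$ is a side and $\phi_b$ is one of the $KD$ steps of epoch $b$. During epoch $b$, the point is on side $\sigma_{b-1}$ up to and including step $\phi_b$, and on side $\sigma_b$ afterwards. After epoch $J$ it stays in place. The data set consists of all such tuples, and $\mathbb E$ denotes the uniform average over it. Under this average the coordinates of $\omega$ are independent.

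If $rn<1$, we use immobile data. Then $\omega=\sigma_0$, there are no steps $\phi_b$, and there is one epoch of $K=S$ stages.

Call a stage *quiet* for $\omega$ if it contains none of the steps $\phi_b$. For $s=1,\dots,S$, define

$$\begin{aligned}\lambda_{2s-1}(\omega)&=\mathbf 1\{\text{stage $s$ is quiet and $\omega$ spends it on the left}\},\\ \lambda_{2s}(\omega)&=\mathbf 1\{\text{stage $s$ is quiet and $\omega$ spends it on the right}\}.\end{aligned}$$

All the $\lambda_j$ have the same mean $\lambda_*\in[\frac14,\frac12]$. It equals $\frac12(1-\frac1K)$ for moving data and $\frac12$ for immobile data. At every step of stage $s$,

$$\omega\text{ is on the right}\Rightarrow\lambda_{2s-1}=0,\qquad\omega\text{ is on the left}\Rightarrow\lambda_{2s}=0.\tag{4}$$

*The losses.* Let $v_1,\dots,v_N\in\mathbb R^d$ be orthonormal. Define

$$\xi_1(x)=N^{-1/2}-\langle v_1,x\rangle,\qquad\xi_j(x)=\langle v_{j-1}-v_j,x\rangle\quad(2\le j\le N).$$

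Let $\psi(x)=\sqrt{1+\|x\|^2}$, $\delta=1/(24N^{3/2})$, and

$$\mathcal M=\{\mu\in\mathbb R^N:1\ge\mu_1\ge\dots\ge\mu_N\ge0\}.$$

The loss of the point $\omega$ is

$$\ell_\omega(x)=\max_{\mu\in\mathcal M}\sum_{j=1}^N\Big[\mu_j\lambda_j(\omega)\xi_j(x)+\delta(1-\mu_j)\psi(x)-\frac\delta2\mu_j^2\Big].\tag{5}$$

It is a maximum of convex functions, so it is convex. Without the terms in $\delta$, it would be the largest partial sum of the sequence $\lambda_j\xi_j(x)$. Those terms make it smooth and make it insensitive to small components along undiscovered directions.

An agent $i$ on either side receives

$$\varphi_i^{(\tau)}(x)=\frac m{m_0}\,\mathbb E\big[\mathbf 1\{\omega\text{ is on the side of $i$ at step }\tau\}\,\ell_\omega(x)\big].\tag{6}$$

The other agents receive the zero function. At every step, the average of the local functions is $F=\mathbb E\ell_\omega$.

The next proposition is the central estimate. The Lipschitz constant depends on the length $K$ of an epoch and not on the length $N$ of the chain.

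**Proposition 3** (Regularity of the local functions).

(a) $\varphi_i^{(\tau)}$ is $45\sqrt K$-Lipschitz.

(b) $\varphi_i^{(\tau+1)}-\varphi_i^{(\tau)}$ is $45\rho\sqrt K$-Lipschitz.

(c) $\varphi_i^{(\tau)}$ is $360N^{3/2}$-smooth.

*Proof.* Fix $x,x'$ and let $w_j=\xi_j(x)-\xi_j(x')$. Then

$$\|w\|\le2\|x-x'\|,\qquad\Big|\sum_{j\le k}w_j\Big|=|\langle v_k,x-x'\rangle|\le\|x-x'\|.$$

The set $\mathcal M$ is the convex hull of the vectors $(1,\dots,1,0,\dots,0)$, including zero. Also, $\psi$ is 1-Lipschitz and $\lambda_*+\delta N\le1$. Therefore

$$|\ell_\omega(x)-\ell_\omega(x')|\le M_\omega+\|x-x'\|,\qquad M_\omega=\max_k\Big|\sum_{j\le k}(\lambda_j-\lambda_*)w_j\Big|.\tag{7}$$

Let $I_b$ consist of the indices $2s-1,2s$ for the stages $s\le S$ of epoch $b$, so that $|I_b|\le2K$. Put

$$Y_b=\sum_{j\in I_b}(\lambda_j-\lambda_*)w_j.$$

By Cauchy–Schwarz, $Y_b$ and each of its partial sums have absolute value at most $\sqrt{2K}\|w_{I_b}\|$.

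The variable $Y_b$ is centered and depends only on $(\sigma_{b-1},\sigma_b,\phi_b)$. Hence the $Y_b$ with odd $b$ are independent, and so are those with even $b$. Split each partial sum in $M_\omega$ into complete odd epochs, complete even epochs and one incomplete epoch. Writing $w_{\rm odd}$ and $w_{\rm even}$ for the corresponding parts of $w$, Proposition 2(a) gives

$$\mathbb EM_\omega\le2\sqrt{2K}\big(\|w_{\rm odd}\|+\|w_{\rm even}\|\big)+\sqrt{2K}\|w\|\le(4+\sqrt2)\sqrt K\|w\|.$$

By (7), $\mathbb E|\ell_\omega(x)-\ell_\omega(x')|\le15\sqrt K\|x-x'\|$. Since $m/m_0\le3$, this proves (a).

Part (b) is trivial for immobile data and after epoch $J$. Otherwise let $\tau$ lie in epoch $b$. Only points with $\phi_b=\tau$ can move between steps $\tau$ and $\tau+1$. They form a fraction $1/(KD)\le r/\overline B\le\rho$ of the data.

Changing $\phi_b$ alone changes $\lambda_j$ only for $j\in I_b$, so it changes $M_\omega$ by at most $\sqrt{2K}\|w\|$. Since $\phi_b$ is independent of the other coordinates,

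$$\mathbb E[M_\omega\mid\phi_b=\tau]\le(4+2\sqrt2)\sqrt K\|w\|\le14\sqrt K\|x-x'\|.$$

By (6) and (7), the Lipschitz constant in (b) is at most $3\cdot\rho\cdot15\sqrt K$.

Part (c) is a direct computation, given in the Appendix. ∎

### B. Analysis of the Lower Bound

Let $\ell_\omega^{[j]}$ be defined by (5) with the extra constraint $\mu_j=\dots=\mu_N=0$. This function is convex and involves only $v_1,\dots,v_{j-1}$. Define the open sets

$$U_j=\big\{x:|\langle v_l,x\rangle|<\tfrac\delta2\psi(x)\text{ for all }l\ge j\big\}.$$

**Lemma 1** (A zero hides the rest of the chain). If $\lambda_j(\omega)=0$, then $\ell_\omega=\ell_\omega^{[j]}$ on $U_j$.

*Proof.* Let $x\in U_j$. We have $\lambda_j\xi_j(x)=0$, and $|\xi_l(x)|<\delta\psi(x)$ for $l>j$. So for every $l\ge j$, the linear coefficient $\lambda_l\xi_l(x)-\delta\psi(x)$ of $\mu_l$ in (5) is negative. Setting $\mu_j,\dots,\mu_N$ to zero keeps $\mu$ in $\mathcal M$ and does not decrease the objective. ∎

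**Lemma 2** (Optimality gap). The function $F$ has a minimizer of norm at most 1, and every $x\in U_N$ satisfies

$$F(x)-\min F\ge\frac1{16\sqrt N}.$$

*Proof.* The choice $\mu=0$ gives $F\ge\delta N\psi$. All the $\xi_j$ vanish at the unit vector $x^\circ=N^{-1/2}\sum_jv_j$, so

$$F(x^\circ)=\sqrt2\,\delta N\le\frac1{16\sqrt N}.$$

In particular $F(x)>F(x^\circ)$ whenever $\|x\|>1$, which proves the first claim.

Now choose $\mu=(\frac12,\dots,\frac12)$ and average over $\omega$. Because all the $\lambda_j$ have the same mean, the sum telescopes:

$$F(x)\ge\frac{\lambda_*}2\big(N^{-1/2}-\langle v_N,x\rangle\big)+\frac{\delta N}2\psi(x)-\frac{\delta N}8.$$

For $x\in U_N$ we have $\frac{\lambda_*}2|\langle v_N,x\rangle|\le\frac\delta8\psi(x)$. Since $\psi\ge1$, it follows that $F(x)\ge\lambda_*/(2\sqrt N)\ge1/(8\sqrt N)$. ∎

**Lemma 3** (Two directions per stage). Let $(v_1,\dots,v_N)$ be a uniformly random orthonormal frame, and let

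$$d\ge N+8\delta^{-2}\log\big(4N(2mQt+1)\big).$$

Then the output of any method run for $t$ steps on (6) lies in $U_N$ with probability at least $1/2$.

*Proof.* Fix the random seed of the method. Define a *surrogate run* by changing the oracles. In stage $s$, replace $\ell_\omega$ in (6) by $\ell_\omega^{[2s-1]}$ on the right side and by $\ell_\omega^{[2s]}$ on the left side.

The *test points* of a call are its query point and the proximal point it returns. In stage $s$, give them *level* $2s-1$ on the right side and level $2s$ on the left side. Regard the output as one more test point, of level $N$.

By induction on $s$, the first $s$ stages of the surrogate run depend only on $v_1,\dots,v_{2s-1}$. In stage $s$, the oracles on the right involve only $v_1,\dots,v_{2s-2}$, and no answer given on the left in that stage arrives in time to affect a call on the right. Hence each test point of level $j$ is determined by $v_1,\dots,v_{j-1}$. This includes the output, because $2S-1=N-1$.

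Given $v_1,\dots,v_{j-1}$, each $v_l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. By Proposition 2(b), a test point of level $j$ lies outside $U_j$ with probability at most $2N\exp(-(d-N)\delta^2/8)$. There are at most $2mQt+1$ test points. So with probability at least $1/2$, each test point lies in the set $U_j$ of its level.

On this event, (4) and Lemma 1 show that the true and surrogate functions agree near both test points of every call. They return the same value and gradient, and by Proposition 1(c) the same proximal point. By induction over the calls, the true run equals the surrogate run. Its output therefore lies in $U_N$. ∎

**Theorem 1** (Lower bound for moving data). There are absolute constants $c,C>0$ with the following property. Let $m\ge2$, $B\ge1$, $t\ge\overline B$, $L,G,R>0$, $\rho\ge0$ and $d\ge Cn^3\log(mQt)$. For every method on the path network above, there are local functions such that:

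- each is convex, $G$-Lipschitz and $L$-smooth;
- each changes by a $\rho G$-Lipschitz function per step;
- their average $f$ is fixed and has a minimizer $x^*$ with $\|x^*\|\le R$;
- with probability at least $1/2$, the output after $t$ steps satisfies

$$f(\hat x)-f(x^*)\ge c\,\min\Big\{\frac{LR^2}{n^2},\ \frac{GR\sqrt{1+rn}}n\Big\}.\tag{8}$$

These functions may be presented as either the $g_i^{(\tau)}$ or the $h_i^{(\tau)}$, with all other components zero.

*Proof.* Use the functions $\theta\,\varphi_i^{(\tau)}(x/R)$, where

$$\theta=\min\Big\{\frac{LR^2}{360N^{3/2}},\ \frac{GR}{45\sqrt K}\Big\}.$$

Proposition 3 and Lemma 2 give the first three properties. An oracle call to a rescaled function is equivalent to one call to the original function. Lemma 3 therefore applies when $C$ is large enough. By averaging, there is a fixed frame for which $\hat x/R\in U_N$ with probability at least $1/2$ over the seed. On this event, Lemma 2 gives an error of at least $\theta/(16\sqrt N)$.

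If $rn\ge1$, then $K\le4/r$ and $KN\le48n/r$. If $rn<1$, then $KN=72n^2$. In both cases

$$\frac1{\sqrt{KN}}\ge\frac{\sqrt{1+rn}}{12n}.$$

Since $N=12n$, we obtain (8) with $c=10^{-6}$. ∎

The routes do not depend on the method and may be announced in advance. The proof also allows oracle calls on any nonnegative combination of the losses an agent currently holds, including single losses, because Lemma 1 applies to each loss separately. As in [1], [6], the bound $G$ concerns the local objectives. An individual loss may have a larger Lipschitz constant.

## IV. A Matching Method

The method runs for $n$ iterations of $T$ steps each. Write $g_{i,k}$ and $h_{i,k}$ for the functions that agent $i$ holds in the first step of iteration $k$. Set

$$r_T=\min\{1,\rho T\},\qquad\kappa=\frac{nR}{G\sqrt{1+4r_Tn}},\qquad\beta=2L+\frac{n^2}\kappa.$$

Starting from $x_i^{(0)}=z_i^{(0)}=z_i^{(-1)}=p_i^{(0)}=0$, agent $i$ computes

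$$\begin{aligned}
y_i^{(k)}&=\tfrac{k-1}{k+1}x_i^{(k-1)}+\tfrac2{k+1}z_i^{(k-1)},\\
\tilde z_i^{(k)}&=z_i^{(k-1)}+\tfrac{k-1}k\big(z_i^{(k-1)}-z_i^{(k-2)}\big),\\
u_i^{(k)}&=\operatorname{prox}_{h_{i,k}}^{\kappa/k}\big\{\tilde z_i^{(k)}+\tfrac\kappa kp_i^{(k-1)}\big\},\\
p_i^{(k)}&=p_i^{(k-1)}+\tfrac k\kappa\big(\tilde z_i^{(k)}-u_i^{(k)}\big),\\
q_i^{(k)}&=z_i^{(k-1)}-\tfrac k\beta\big(\nabla g_{i,k}(y_i^{(k)})+p_i^{(k)}\big).
\end{aligned}\tag{9}$$

A consensus stage of $T$ steps gives each agent an estimate $\hat q_i^{(k)}$ of $\bar q^{(k)}$. The iteration ends with

$$z_i^{(k)}=\operatorname{prox}_{h_0}^{k/\beta}\{\hat q_i^{(k)}\},\qquad x_i^{(k)}=\tfrac{k-1}{k+1}x_i^{(k-1)}+\tfrac2{k+1}z_i^{(k)}.\tag{10}$$

As in [1], consensus precedes the common proximal step. The agents use the bound $\rho$, but they need not know which data have moved. By Proposition 1(a), $p_i^{(k)}\in\partial h_{i,k}(u_i^{(k)})$, so $\|p_i^{(k)}\|\le G$.

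### A. Reduction to a Single Sequence

Until Theorem 2, let Assumption 1 hold and suppose that

$$\|\hat q_i^{(k)}-\bar q^{(k)}\|\le\zeta\quad\text{for all $i$ and all }k\le n.\tag{11}$$

Fix any agent, and write its iterates without a subscript. Let $\Delta^{(k)}=z^{(k)}-z^{(k-1)}$ and $a_k=k(k+1)/2$, so that $a_nx^{(n)}=\sum_{k\le n}kz^{(k)}$.

**Proposition 4** (Inexact centralized form). We have $\|\tilde z_i^{(k)}-\tilde z^{(k)}\|\le6\zeta$ for all $i$, and

$$\hat q^{(k)}=z^{(k-1)}-\tfrac k\beta\big(\nabla g(y^{(k)})+\bar p^{(k)}\big)+e^{(k)},\qquad\|e^{(k)}\|\le4k\zeta.$$

*Proof.* Nonexpansiveness and (11) give $\|z_i^{(k)}-z^{(k)}\|\le2\zeta$. This implies the first claim, and also $\|y_i^{(k)}-y^{(k)}\|\le2\zeta$. Averaging the last line of (9) gives $\|e^{(k)}\|\le\zeta+2\zeta+2kL\zeta/\beta\le4k\zeta$. ∎

### B. Convergence Rate Analysis

The drift enters the analysis only through the next lemma.

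**Lemma 4** (Cost of drift).

$$\begin{aligned}a_n\big(h(x^{(n)})-h(x^*)\big)\le{}&\sum_{k=1}^nk\langle\bar p^{(k)},z^{(k)}-x^*\rangle+\frac{n^2}{2\kappa}\sum_{k=1}^n\|\Delta^{(k)}\|^2\\&+\frac\kappa2G^2(1+4r_Tn)+12a_nG\zeta.\end{aligned}$$

*Proof.* Let $\tilde x$ be a point at which all the $h_{i,k}$ are differentiable. Almost every point has this property. Put $\pi_i^{(k)}=\nabla h_{i,k}(\tilde x)$. By Assumption 1(c), the average $\bar\pi=\nabla h(\tilde x)$ does not depend on $k$. By Assumption 1(d), $\|\pi_i^{(k+1)}-\pi_i^{(k)}\|\le\rho TG$.

Two subgradient inequalities give

$$h_{i,k}(\tilde x)+\langle\pi_i^{(k)},u_i^{(k)}-\tilde x\rangle\le h_{i,k}(u_i^{(k)})\le h_{i,k}(x^*)+\langle p_i^{(k)},u_i^{(k)}-x^*\rangle.$$

Rearranging,

$$h_{i,k}(\tilde x)+\langle\pi_i^{(k)},z^{(k)}-\tilde x\rangle-h_{i,k}(x^*)\le\langle p_i^{(k)},z^{(k)}-x^*\rangle+\langle p_i^{(k)}-\pi_i^{(k)},u_i^{(k)}-z^{(k)}\rangle.$$

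By (9),

$$k(u_i^{(k)}-z^{(k)})=k(\tilde z_i^{(k)}-\tilde z^{(k)})+(k-1)\Delta^{(k-1)}-k\Delta^{(k)}-\kappa(p_i^{(k)}-p_i^{(k-1)}).$$

Multiply the inequality by $k$, average over $i$, and sum over $k$. With Proposition 4, this yields

$$a_n\big[h(\tilde x)+\langle\bar\pi,x^{(n)}-\tilde x\rangle-h(x^*)\big]\le\sum_kk\langle\bar p^{(k)},z^{(k)}-x^*\rangle+\Sigma_1+\Sigma_2+12a_nG\zeta,\tag{12}$$

where

$$\Sigma_1=\sum_k\langle\bar p^{(k)}-\bar\pi,(k-1)\Delta^{(k-1)}-k\Delta^{(k)}\rangle,\qquad\Sigma_2=-\kappa\sum_k\langle p^{(k)}-\pi^{(k)},p^{(k)}-p^{(k-1)}\rangle_m.$$

Let $W=\|p^{(n)}-\pi^{(n)}\|_m^2+\sum_k\|p^{(k)}-p^{(k-1)}\|_m^2$. Summation by parts and Young's inequality give

$$\Sigma_1=\sum_{k<n}k\langle\bar p^{(k+1)}-\bar p^{(k)},\Delta^{(k)}\rangle-n\langle\bar p^{(n)}-\bar\pi,\Delta^{(n)}\rangle\le\frac\kappa2W+\frac{n^2}{2\kappa}\sum_k\|\Delta^{(k)}\|^2.$$

Expanding each inner product in $\Sigma_2$ into squares gives

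$$\Sigma_2=\frac\kappa2\Big[\|\pi^{(1)}\|_m^2+\sum_{k<n}\big(\|p^{(k)}-\pi^{(k+1)}\|_m^2-\|p^{(k)}-\pi^{(k)}\|_m^2\big)-W\Big].$$

All the vectors $p_i^{(k)}$ and $\pi_i^{(k)}$ have norm at most $G$. Each difference of squares is thus at most $\min\{4G^2,\,4G\cdot\rho TG\}=4r_TG^2$, and

$$\Sigma_2\le\frac\kappa2\big[G^2(1+4r_Tn)-W\big].$$

Substitute both bounds into (12). Then let $\tilde x\to x^{(n)}$ through points of differentiability, using $\|\bar\pi\|\le G$. ∎

**Lemma 5** (Error after $n$ iterations). With $Z=\max_{k\le n}\|z^{(k)}-x^*\|$,

$$f(x^{(n)})-f(x^*)\le\frac{2LR^2}{n^2}+\frac{2GR\sqrt{1+4r_Tn}}n+\zeta(12G+4\beta Z).\tag{13}$$

*Proof.* We have $x^{(k)}-y^{(k)}=k\Delta^{(k)}/a_k$ and $k^2\le2a_k$. Smoothness at $y^{(k)}$, followed by convexity, gives

$$a_kg(x^{(k)})\le a_{k-1}g(x^{(k-1)})+kg(x^*)+k\langle\nabla g(y^{(k)}),z^{(k)}-x^*\rangle+L\|\Delta^{(k)}\|^2.$$

Propositions 1(a) and 4 give

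$$\begin{aligned}&k\big[h_0(z^{(k)})-h_0(x^*)+\langle\nabla g(y^{(k)})+\bar p^{(k)},z^{(k)}-x^*\rangle\big]\\&\qquad\le\tfrac\beta2\big(\|z^{(k-1)}-x^*\|^2-\|z^{(k)}-x^*\|^2-\|\Delta^{(k)}\|^2\big)+4k\beta\zeta Z.\end{aligned}$$

Sum both inequalities over $k$, add Lemma 4, and apply Jensen's inequality to $h_0$. The inner products cancel. The terms in $\|\Delta^{(k)}\|^2$ also cancel, by the choice of $\beta$. What remains is

$$a_n\big(f(x^{(n)})-f(x^*)\big)\le\frac\beta2R^2+\frac\kappa2G^2(1+4r_Tn)+a_n\zeta(12G+4\beta Z).$$

The first two terms on the right sum to $LR^2+nGR\sqrt{1+4r_Tn}$. Divide by $a_n\ge n^2/2$. ∎

Define the *minimax error* $\mathcal E(t)$ as the infimum, over methods, of the worst expected error of an agent's output after $t$ steps. The worst case ranges over agents, dimensions, objectives satisfying Assumption 1, and networks satisfying Assumption 2 with the given $m$ and $B$.

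**Theorem 2** (Optimal rate for moving data). For all $m\ge2$, $B\ge1$, $Q\ge2$ and $t\ge\overline B$, with $n,r$ as in (2),

$$\mathcal E(t)=\Theta\Big(\frac{LR^2}{n^2}+\frac{GR}n+GR\sqrt{\frac rn}\Big),$$

where the implied constants are absolute.

*Proof.* For the upper bound, take $T=\overline B$ and let the agents relay the labeled vectors $q_i^{(k)}$. The set of agents that know a given vector grows in every $B$ steps until it contains all agents. Each agent can therefore compute $\bar q^{(k)}$ exactly, and (13) holds with $\zeta=0$.

For the lower bound, apply Theorem 1 twice. First present its functions as the $h_i^{(\tau)}$, with a sufficiently large smoothness parameter. This gives $\mathcal E(t)\ge\frac c2GR\sqrt{1+rn}/n$. If $L>0$, also present them as the $g_i^{(\tau)}$, with a sufficiently large Lipschitz parameter. This gives $\mathcal E(t)\ge\frac c2LR^2/n^2$. ∎

Because the hard instance is smooth, it also settles two classes of differentiable objectives. The first has the smoothness and gradient bounds assumed in [1].

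**Corollary 1** (Differentiable private components). Let $h_i^{(\tau)}=0$, keep Assumptions 1(c), 1(e) and 2, and let $m\ge2$ and $t\ge\overline B$.

(a) Suppose the $g_i^{(\tau)}$ are convex, $L$-smooth and $G$-Lipschitz, and change by a $\rho G$-Lipschitz function per step. Then the minimax error is

$$\Theta\big(\min\{LR^2/n^2,\ GR\sqrt{1+rn}/n\}\big).$$

(b) Let $h_0=0$ and $\nu\in(0,1]$. Suppose the $g_i^{(\tau)}$ are convex, have $\nu$-Hölder gradients with constant $H$, and move without restriction. Then the minimax error is $\Theta(HR^{1+\nu}n^{-(1+3\nu)/2})$.

*Proof.* (a) The lower bound is Theorem 1. For the upper bound, apply Theorem 2 in either of two ways. Treat the functions as smooth components and take the parameter $G$ arbitrarily small, or treat them as Lipschitz components and take $L=0$.

(b) Put $\epsilon=\frac12HR^{1+\nu}n^{-(1+3\nu)/2}$. Apply Theorem 1 with $\rho=2$, $L=\epsilon n^2/R^2$ and $G=\epsilon\sqrt n/R$. The gradients have Hölder constant at most $(2G)^{1-\nu}L^\nu\le H$, and the right side of (8) is $c\epsilon$. Conversely, the centralized fast gradient method has error $O(HR^{1+\nu}n^{-(1+3\nu)/2})$ on this class after $n$ gradient evaluations [20]. Relaying supplies one exact gradient of $f$ every $\overline B$ steps. ∎

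Part (b) says that, under unrestricted movement, any amount of local optimization is worth no more in the worst case than one gradient evaluation per crossing of the network.

### C. Beyond Exact Averaging

Relaying uses messages of up to $m$ vectors. It can be replaced by the multi-step consensus of [1], in which each agent sends one vector per step and forms weighted averages. By [2, Proposition 1(b)], under Assumption 2 every entry of a product of $T$ consecutive weight matrices is within $\Gamma\gamma^{T-1}$ of $1/m$, where

$$\Gamma=2\frac{1+\eta^{-\overline B}}{1-\eta^{\overline B}},\qquad\gamma=(1-\eta^{\overline B})^{1/\overline B}.$$

**Corollary 2** (Multi-step consensus). Let Assumptions 1 and 2 hold, and suppose that $\|\nabla g_i^{(\tau)}\|\le G_g$ everywhere. Run (9)–(10) for $n$ iterations with $T$ weighted averaging steps each, where

$$144\,m\Gamma\gamma^{T-1}n^3(1+G_g/G)^2\le1.$$

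Then every agent satisfies

$$f(x_i^{(n)})-f(x^*)\le\frac{4LR^2}{n^2}+\frac{3GR\sqrt{1+4r_Tn}}n.$$

The proof is in the Appendix. For fixed network and function parameters, $T=O(\log n)$ suffices. Weighted averaging therefore attains the optimal dependence on $t$ up to logarithmic factors.

## V. Conclusion and Future Work

We determined the dimension-free minimax rate of oracle-based composite optimization when data move and the global objective stays fixed. With smooth private components and a common nondifferentiable component, as in [1], the rate $1/t^2$ survives arbitrary movement. With distinct Lipschitz components, the optimal rate is $1/t$ for fixed data and $1/\sqrt t$ for every fixed positive drift.

Three questions remain. The lower bound uses dimension of order $n^3\log(mQt)$, and the optimal rate in lower dimension is unknown. The hard losses depend on the routes of the data, so better rates may be possible when routes are drawn independently of the losses. Finally, we do not know whether the logarithmic factor in Corollary 2 is necessary for methods that use only weighted averaging.

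## Appendix

### Proof of Proposition 3(c)

The maximizer $\mu(x)$ in (5) is the Euclidean projection onto $\mathcal M$ of the vector with entries $\delta^{-1}\lambda_j\xi_j(x)-\psi(x)$. It is therefore unique, and it is $(2+\delta\sqrt N)/\delta$-Lipschitz in $x$. By Danskin's theorem,

$$\nabla\ell_\omega(x)=\sum_j\mu_j(x)\lambda_j\nabla\xi_j+\delta\sum_j(1-\mu_j(x))\nabla\psi(x).$$

The gradient $\nabla\psi$ has norm at most 1 and is 1-Lipschitz. For fixed $x$, the right side is thus $(2+\delta\sqrt N)$-Lipschitz in $\mu$. For fixed $\mu\in\mathcal M$, it is $\delta N$-Lipschitz in $x$. Hence $\ell_\omega$ is smooth with constant at most

$$\frac{(2+\delta\sqrt N)^2}\delta+\delta N\le\frac5\delta.$$

Since $m/m_0\le3$, the functions (6) are smooth with constant $15/\delta=360N^{3/2}$. ∎

### Proof of Corollary 2

Let $C_0=R(1+G_g/G)$ and $\zeta=R^2/(36n^3C_0)$, so that $\zeta\le R\le C_0$. Since $\beta\ge nG/R$, we have $\|q_i^{(k)}-z_i^{(k-1)}\|\le C_0$.

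We first prove (11) by induction on $k$. If it holds before iteration $k$, then $\|z_i^{(k-1)}-z_j^{(k-1)}\|\le2\zeta$, and hence $\|q_i^{(k)}-q_j^{(k)}\|\le4C_0$. Let $\Phi$ be the product of the weight matrices used in iteration $k$. Its rows sum to one, so

$$\|\hat q_i^{(k)}-\bar q^{(k)}\|=\Big\|\sum_j\big(\Phi_{ij}-\tfrac1m\big)\big(q_j^{(k)}-q_i^{(k)}\big)\Big\|\le4m\Gamma\gamma^{T-1}C_0\le\zeta.$$

Next we bound $Z$. By optimality, there is $\pi^*\in\partial(g+h)(x^*)$ with $-\pi^*\in\partial h_0(x^*)$. Then

$$x^*=\operatorname{prox}_{h_0}^{k/\beta}\{x^*-\tfrac k\beta\pi^*\},\qquad\tfrac k\beta\|\pi^*\|\le C_0.$$

Also $\|\hat q^{(k)}-z^{(k-1)}\|\le3\zeta+C_0$. Nonexpansiveness gives

$$\|z^{(k)}-x^*\|\le\|z^{(k-1)}-x^*\|+5C_0,$$

so $Z\le6nC_0$. Since $G\le\beta nC_0$, the last term of (13) is at most

$$36\zeta\beta nC_0=\frac{\beta R^2}{n^2}=\frac{2LR^2}{n^2}+\frac{GR\sqrt{1+4r_Tn}}n.$$

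Substituting this into (13) completes the proof. ∎
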